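# The doctrinal paradox: competence thresholds and reversals in ROC space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alabert and Farré rank the *issue-by-issue*, *path-by-path* and *case-by-case* rules by giving weight $w$ to false positives and weight $1-w$ to false negatives. Their committee has an odd number $n$ of independent voters of equal competence. They conjectured that the weight at which two consecutive rules tie increases with the competence, so that a single competence threshold decides which rule is better. We show that, in their model, the conjecture is false for issue-by-issue against path-by-path for every odd $n\ge55$. It is true for both comparisons with case-by-case, whenever the rules compared are distinct. We then find the weights for which a single threshold is guaranteed. If $\frac12<w\le\frac23$, issue-by-issue has exactly one threshold against every stricter admissible rule. For each fixed $w>\frac23$ and all large odd $n$, we construct an admissible rule between path-by-path and issue-by-issue whose ranking against the latter is reversed a number of times proportional to $n$. This order is optimal.

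**Keywords:** Doctrinal paradox, judgement aggregation, ROC space, single crossing.

## 1 Introduction: Is there a competence threshold?

A committee that has to rule on a conjunction $P\wedge Q$ may take a majority vote on each premise (*issue-by-issue*, $R_1$) or a single majority vote on the conclusion (*case-by-case*, $R_3$). The two verdicts may differ, and this is the *doctrinal paradox* of Kornhauser [7]. Bovens and Rabinowicz [3] and List [8] compared the procedures by their chances of finding the truth, when each voter judges each premise correctly with probability $\theta$.

Alabert and Farré [1] added an intermediate rule (*path-by-path*, $R_2$) and separated the two kinds of error, with weight $w$ on false positives. For $w\le\frac12$ they proved that the more liberal of two of these rules is always the better one. For $w>\frac12$ they proved that it is better once $\theta$ exceeds some value $C(w)\le w$ [1, Theorem 5.4]. That theorem is silent about smaller competences. In [1, Section 7] they conjecture that the weights $D_1(\theta)$ and $D_2(\theta)$, at which $R_1$ ties with $R_2$ and $R_2$ ties with $R_3$, always increase with $\theta$. As they point out, the stricter rule would then be better for every $\theta<C(w)$.

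We determine how far this strengthening holds, in the model of [1].

1. The function $D_2$ is strictly increasing for every odd $n\ge7$, which is the range where it is defined. So is the corresponding function for the classical pair $R_1,R_3$, for every odd $n\ge3$ (Theorem 4.1).
2. The function $D_1$ is not monotone for any odd $n\ge55$. In large committees its odds grow exponentially with $n$, at a rate that increases up to $\theta=\sqrt3/2$ and then falls back to zero (Theorem 4.2).
3. Against general admissible rules between $R_3$ and $R_1$, there is a transition at $w=\frac23$. The largest possible number of reversals of the ranking with $R_1$ is one for $\frac12<w\le\frac23$, and is of exact order $n$ for each fixed $w>\frac23$ (Theorem 4.5).

The closest later work we know is that of Alabert, Farré and Montes [2], who look for the best admissible rule under the same kind of criterion. Our question is how the ranking of two fixed rules varies with $\theta$, and we know of no earlier proof or disproof of the conjecture. Multiple crossings have a precedent in network reliability, where Kelmans [6] constructed pairs of graphs whose reliability functions cross arbitrarily often. We do not use his constructions.

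Section 2 fixes the rules and the model. Section 3 introduces the critical weight and some elementary tools, whose proofs are in the Appendix. The main results are stated and proved in Section 4. Section 5 gives examples, and Section 6 discusses limitations.

## 2 Decision rules and probabilistic model

The definitions in this section come from [1]. The committee has $n=2m+1\ge3$ members. A *table* $T=(x,y,z,t)$ records the numbers of votes for $P\wedge Q$, $P\wedge\neg Q$, $\neg P\wedge Q$ and $\neg P\wedge\neg Q$. Its *transpose* is $(x,z,y,t)$. We write
$$u=x-t,\qquad v=y-z,\qquad p=x+y,\qquad q=x+z,\qquad M(T)=\frac{n!}{x!\,y!\,z!\,t!}.$$
Note that $u=p+q-n$ and $u-v=2q-n$.

**Definition 2.1.** A *rule* maps tables to $\{0,1\}$, where 1 means accepting $P\wedge Q$. It is *admissible* if it is invariant under transposition and never decreases when a vote moves from cell $t$ to $y$ or $z$, or from $y$ or $z$ to $x$.

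The three rules of the introduction are admissible. They are given by
$$
\begin{aligned}
R_1=1&\iff p>m\text{ and }q>m\iff u>|v|,\\
R_2=1&\iff x>y+t\text{ and }x>z+t\iff u>\max(y,z),\\
R_3=1&\iff x>m .
\end{aligned}
$$
We write $R'<R$ if $R'\le R$ pointwise and $R'\ne R$. One has $R_3\le R_2<R_1$, and $R_3<R_2$ exactly when $n\ge7$ [1, Proposition 2.5].

The $2n$ individual judgements are independent, and each is correct with probability $\theta\in(\frac12,1)$. Put $\delta=1-\theta$ and $\gamma=\theta/\delta$. The table is multinomial, with cell probabilities
$$(\theta^2,\theta\delta,\theta\delta,\delta^2)\ \text{ under }P\wedge Q,\qquad(\theta\delta,\theta^2,\delta^2,\theta\delta)\ \text{ under }P\wedge\neg Q .$$
Calling these laws $\mathbb P_+$ and $\mathbb P_-$, we have
$$\mathbb P_+(T)=(\theta\delta)^nM(T)\gamma^{u},\qquad \mathbb P_-(T)=(\theta\delta)^nM(T)\gamma^{v}.\tag{1}$$

**Definition 2.2.** The false positive and false negative rates of $R$ are $\mathrm{FPR}=\mathbb P_-\{R=1\}$ and $\mathrm{FNR}=\mathbb P_+\{R=0\}$. For $0<w<1$, its *weighted area of the triangle* is
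$$\mathrm{WAOT}_w(R)=\tfrac12-w\,\mathrm{FPR}-(1-w)\,\mathrm{FNR}.$$
One rule is *better* than another if this number is strictly larger. We put $\omega=w/(1-w)$.

## 3 Critical weights

**Definition 3.1.** Let $R'<R\le R_1$ be admissible rules, and let $\Omega=\{R=1,\ R'=0\}$. Set
$$a(\gamma)=\sum_{T\in\Omega}M(T)\gamma^u,\qquad b(\gamma)=\sum_{T\in\Omega}M(T)\gamma^v .$$
The *critical odds* of the pair are $L(\theta)=a(\gamma)/b(\gamma)$, and its *critical weight* is $D=L/(1+L)$. A *reversal* at weight $w$ is a change of sign of $\mathrm{WAOT}_w(R)-\mathrm{WAOT}_w(R')$ as $\theta$ runs through $(\frac12,1)$.

We write $\Omega_{ij}$ and $L_{ij}$ for the pair $R_i,R_j$. The functions $D_1$ and $D_2$ of [1] correspond to $L_{12}$ and $L_{23}$. The symbols $\mathbb E_+$ and $\mathbb E_-$ always denote expectations under $\mathbb P_+$ and $\mathbb P_-$ **conditioned on $\Omega$**.

**Proposition 3.2.** *In this setting,*
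$$\mathrm{WAOT}_w(R)-\mathrm{WAOT}_w(R')=(1-w)(\theta\delta)^n\big(a(\gamma)-\omega b(\gamma)\big).\tag{2}$$
*Thus $R$ is better if $\omega<L(\theta)$, and $R'$ is better if $\omega>L(\theta)$. Moreover $L(\theta)\ge\gamma$, $L(\theta)\to1$ as $\theta\searrow\frac12$, and*
$$\frac{d\log L}{d\log\gamma}=\mathbb E_+u-\mathbb E_-v.\tag{3}$$

We shall use four elementary lemmas.

**Lemma 3.3.** *Let $T$ be multinomial with cell probabilities $\pi_i$, conditioned on a set $\Omega$. Let $S\subseteq\Omega$. Suppose that moving one vote from cell $i$ to cell $j$ sends every table of $S$ with $T_i\ge1$ into $\Omega$. Then $\pi_j\,\mathbb E[T_i\mathbf 1_S]\le\pi_i\,\mathbb E[T_j]$.*

**Lemma 3.4.** *(a) Let $B$ be binomial with parameters $n=2m+1$ and $r\in(0,1)$, conditioned on $B\le m$. Then $\hat g=m-\mathbb EB$ satisfies*
$$\big((2r-1)m+\hat g\big)(1+\hat g)+r\hat g\le rm .$$
*(b) Let $Y$ have probabilities proportional to $\binom ly\gamma^{2y}$ on $l-h\le y\le h$, where $l/2\le h\le l$ and $\gamma\ge1$. Then $\mathbb EY\le\gamma^2\,\mathbb E(l-Y)$.*

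For non-negative, finitely supported sequences on $\mathbb Z$, write $A\preceq A'$ if $A(i)A'(j)\ge A(j)A'(i)$ for all $i<j$. The next lemma is a standard fact of total positivity (see Karlin [5]).

**Lemma 3.5.** *Let $A\preceq A'$. If $B$ is log-concave and its support is a finite interval, then $A*B\preceq A'*B$. On any set where $A$ and $A'$ both have positive mass, the conditional mean of $A$ is at most that of $A'$.*

For a positive vector $\nu$, write $\nu^\Delta=\prod_i\nu_i^{\Delta_i}$. When the entries of $\Delta$ add up to zero, this is unchanged by rescaling $\nu$.

**Lemma 3.6.** *If $T$ and $T+\Delta$ are tables and $T$ has positive entries, then $M(T+\Delta)/M(T)\le T^{-\Delta}$. For fixed $\Delta$, the quotient of the two sides tends to 1 as all entries of $T$ tend to infinity.*

## 4 Main results

### 4.1 The comparisons with case-by-case

**Theorem 4.1.** *The function $L_{13}$ is strictly increasing on $(\frac12,1)$ for every odd $n\ge3$, and so is $L_{23}$ for every odd $n\ge7$. Hence each of these pairs has exactly one reversal at every weight $w\in(\frac12,1)$.*

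*Proof.* By Proposition 3.2, it suffices to show that $U:=\mathbb E_+u$ exceeds $V:=\mathbb E_-v$.

**The pair $R_1,R_3$.** Here $\Omega=\{p>m,\ q>m,\ x\le m\}$, and $q$ ranges from $m+1$ to $n-1$. Put
$$A_q(x)=\binom qx\gamma^x\,\mathbf 1_{\{x\le m\}},\qquad B_q(y)=\binom{n-q}y\gamma^y .$$
These sequences are log-concave. Under both laws, the distribution of $p$ given $q$ and $\Omega$ is proportional to $A_q*B_q$ on $\{p>m\}$. Let $\mu(q)$ be its mean.

For $q\le n-2$, put
$$\tilde B(y)=B_{q+1}(y-1)=\frac{y}{\gamma(n-q)}\,B_q(y).$$
Then $B_q\preceq\tilde B$. Also $A_q\preceq A_{q+1}$, because the quotient $(q+1)/(q+1-x)$ increases with $x$. Lemma 3.5 gives
$$A_q*B_q\preceq A_{q+1}*B_q\preceq A_{q+1}*\tilde B .$$
So $\mu(q)$ is at most the conditional mean of the last sequence on $\{p>m\}$. That mean is at most its conditional mean on $\{p>m+1\}$, which equals $\mu(q+1)+1$.

Consequently the conditional mean of $u$, namely $\mu(q)+q-n$, is non-decreasing in $q$. The likelihood ratio $\mathbb P_+/\mathbb P_-=\gamma^{2q-n}$ increases with $q$. Therefore $U\ge\mathbb E_-u>V$.

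**The pair $R_2,R_3$.** Now $\Omega=\{u>\max(y,z),\ x\le m\}$. On this set $y+t<x\le m$, so $z\ge2$. Put
$$g=m-\mathbb E_+x,\qquad Z=\mathbb E_-z\ge2 .$$

We first bound $U$ from below. The move from $t$ to $y$ preserves $\Omega$, so Lemma 3.3 gives $\gamma\,\mathbb E_+t\le\mathbb E_+y$. By symmetry, $\mathbb E_+z=\mathbb E_+y<U$. Taking expectations in $n=u+y+z+2t$, we get
$$n<(3+2/\gamma)\,U.\tag{4}$$
Likewise $n-\mathbb E_+x\ge(2\gamma+1)\,\mathbb E_+t$. Since $U=\mathbb E_+x-\mathbb E_+t$ and $2\gamma+1=(1+\theta)/\delta$, this gives
$$(1+\theta)\,U\ge2\theta m-\delta-2g.\tag{5}$$

Next we bound $V$ from above. The move from $y$ to $t$ stays in $\Omega$ when $y>z$. Hence $V\le\mathbb E_-[y\mathbf 1_{\{y>z\}}]\le\gamma\,\mathbb E_-t$. On $\Omega$ we have $u\ge y+1$, that is, $2m\ge2y+z+2t$. Taking expectations,
$$2m\ge(2+2/\gamma)V+3Z=2V/\theta+3Z.\tag{6}$$
Given $x$ and $t$, Lemma 3.4(b) applies to $y$, with $l=n-x-t$ and $h=\min(u-1,l)$. It yields
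$$V\le(\gamma^2-1)Z.\tag{7}$$

Suppose that $V\ge U$. If $\gamma\le2$, then (6) and (7) give $2m\ge(3+2/\gamma)V$, which contradicts (4).

So let $\gamma>2$, that is, $\theta>\frac23$. By (4), $V>m/2$. Then (7) gives
$$\frac{2Z}m>\frac1{\gamma^2-1}=\frac{\delta^2}{2\theta-1}\ge3-4\theta,\tag{8}$$
where the last inequality is equivalent to $(3\theta-2)^2\ge0$. From (5), (6) and $U\le V$,
$$g\ge\tfrac12\theta\delta m+\tfrac34\theta(1+\theta)Z-\tfrac12\delta\ \ge\ c_1m+\zeta,\qquad c_1:=\tfrac12\theta\delta,\quad\zeta:=\tfrac34Z\ge\tfrac32 .$$
Here we used $\frac34\theta(1+\theta)\ge\frac56$ and $\frac12\delta\le\frac16\le\frac1{12}Z$.

The probability $\mathbb P_+\{R_2=1\mid x=k\}$ is non-decreasing in $k$. Indeed, given $x=k$ the other $n-k$ votes are independent with a law not depending on $k$, and moving one of them to cell $x$ cannot decrease $R_2$. It follows that $g\le\hat g$, where $\hat g$ is as in Lemma 3.4(a) with $r=\theta^2$. Put
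$$c_2=2\theta^2-1+c_1=\tfrac12(3\theta-2)(1+\theta)>0 .$$
That lemma now gives
$$(c_2m+\zeta)(c_1m+\zeta+1)+\theta^2(c_1m+\zeta)\le\theta^2m .$$
Drop the term $c_1c_2m^2$ and divide by $m$. Using $\zeta\ge\frac32$, $\theta^2>\frac49$ and (8),
$$
\begin{aligned}
\theta^2&\ge c_2(\zeta+1)+c_1(\zeta+\theta^2)+\frac{\zeta(\zeta+1+\theta^2)}m\\
&\ge\tfrac52c_2+\tfrac{19}{10}c_1+\frac{2Z}m\\
&>\tfrac52c_2+\tfrac{19}{10}c_1+3-4\theta=\theta^2+\tfrac12-\tfrac95\theta\delta .
\end{aligned}
$$
This is impossible, since $\theta\delta\le\frac14$. ∎

### 4.2 Issue-by-issue against path-by-path

**Theorem 4.2.** *(a) For every odd $n\ge55$, the competence $\theta_n=m^2/(m^2+9)$ is greater than $\frac89$ and satisfies $D_1(\theta_n)<D_1(\frac89)$. At every weight strictly between these two values, $R_1$ and $R_2$ have at least three reversals.*

*(b) For fixed $\theta\in(\frac12,1)$, as $n\to\infty$ through odd values,*
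$$L_{12}(\theta)^{1/n}\longrightarrow\Lambda(\theta):=\begin{cases}\dfrac1{2\sqrt{\theta(1-\theta)}},&\theta\le\frac{\sqrt5-1}2,\\[3mm]\sqrt\theta\,\big(1+\tfrac12\sqrt{1-\theta}\big),&\theta\ge\frac{\sqrt5-1}2.\end{cases}$$
*The function $\Lambda$ increases strictly up to $\sqrt3/2$, decreases strictly afterwards, and tends to 1 at both ends. In particular, if $\sqrt3/2\le\theta<\theta'<1$, then $D_1(\theta')<D_1(\theta)$ for all large odd $n$.*

Part (a) rests on the next two lemmas.

**Lemma 4.3.** *For odd $n\ge55$, $\;L_{12}(\frac89)\ge3.3\,(98/81)^{n/2}$.*

**Lemma 4.4.** *For odd $n\ge3$ and $\theta\in(\frac12,1)$, with $\sigma=m/\sqrt\gamma$,*
$$L_{12}(\theta)\le\frac{\gamma\,e^{\sigma}}{\sigma\,(1-\gamma^{-1/2})}.$$

In the three proofs we write $s=y+t$. The set $\Omega_{12}$ consists of the tables with
$$y\ge z,\qquad x\le s\le m,\tag{9}$$
together with their transposes.

*Proof of Lemma 4.3.* Under $\mathbb P_+$, the vector $(x,s,z)$ is multinomial with probabilities $(64,9,8)/81$. For $1\le z\le n$, put $l=n-z$, $x=\lfloor l/2\rfloor$ and $s=\lceil l/2\rceil$. Tables with these values and with $y>z$ satisfy (9), and they are distinct from their transposes.

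The sequence $2^{-l}\binom l{\lfloor l/2\rfloor}$ is non-increasing, so for $l\le n$ it is at least $\beta:=2^{-n}\binom nm$. Hence the chosen triple $(x,s,z)$ has probability at least
$$\beta\,81^{-n}\binom nz8^z\,48^l\,\tau_z,$$
where $\tau_z=1$ for odd $z$ and $\tau_z=\frac38$ for even $z$. By the binomial theorem,
$$\sum_{z\ge1}\binom nz8^z48^l\tau_z=\tfrac{11}{16}56^n-\tfrac5{16}40^n-\tfrac38\,48^n\ge\tfrac{11}{16}56^n-48^n .$$

Given the triple, $y$ is binomial with parameters $s$ and $\frac89$. By Markov's inequality applied to $2^{z-y}$, the event $y\le z$ has conditional probability at most $2^z(5/9)^s\le2^z(\sqrt5/3)^l$. Therefore
$$\mathbb P_+(\Omega_{12})\ge2\beta\,81^{-n}\Big[\tfrac{11}{16}56^n-48^n-(16+16\sqrt5)^n\Big]\ge1.34\,\beta\,\Big(\frac{56}{81}\Big)^n .$$
The last step uses $16+16\sqrt5<52$, $(13/14)^{55}<0.0171$ and $(6/7)^{55}<0.0003$.

Under $\mathbb P_-$, the count $q$ is binomial with parameters $n$ and $\frac19$. Thus
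$$\mathbb P_-(\Omega_{12})\le\mathbb P_-\{q>m\}\le\binom nm9^{-n}\,\frac{8^{m+1}}7=\frac{\sqrt8}7\,\beta\,\Big(\frac{2\sqrt8}9\Big)^n .$$
Dividing the two estimates proves the lemma, because $1.34\cdot7/\sqrt8>3.3$. ∎

*Proof of Lemma 4.4.* In (9), write $x=m-i$ and $s=m-j$, with $i\ge j\ge0$. Then $z=i+j+1$, and in particular $y\ge1$. We have
$$\frac{n!}{x!\,s!\,z!}\le\frac{n!}{m!^2}\,\frac{m^{i+j}}{(i+j+1)!},\qquad\sum_{y=1}^s\binom sy\gamma^{y-s}=(1+\gamma^{-1})^s-\gamma^{-s}.$$
The last expression increases with $s$, so we may replace $s$ by $m$ in it. With $C=\frac{n!}{m!^2}\big((1+\gamma)^m-1\big)$, this gives
$$a(\gamma)\le2C\sum_{i\ge j\ge0}\frac{m^{i+j}\gamma^{-i}}{(i+j+1)!}=2C\sum_{i\ge j\ge0}\gamma^{-(i-j)/2}\frac{\sigma^{i+j}}{(i+j+1)!}.$$
For fixed $i-j$, the exponent $i+j$ has fixed parity. So the corresponding sum of $\sigma^{i+j}/(i+j+1)!$ is at most $\sinh\sigma/\sigma$ or $(\cosh\sigma-1)/\sigma$, and both are below $e^\sigma/(2\sigma)$. Hence
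$$a(\gamma)\le \frac{Ce^\sigma}{\sigma(1-\gamma^{-1/2})}.$$
The tables $(m,y,1,m-y)$ with $1\le y\le m$ satisfy (9), and they alone give $b(\gamma)\ge C/\gamma$. ∎

*Proof of Theorem 4.2.* (a) At $\theta_n$ we have $\gamma=m^2/9$ and $\sigma=3$. For $m\ge27$, Lemma 4.4 gives
$$L_{12}(\theta_n)\le\frac{e^3m^2}{27(1-3/m)}<0.84\,m^2.\tag{10}$$
At $m=27$ this bound is below 613, while the bound of Lemma 4.3 is above 620. Each unit increase of $m$ multiplies the former by at most $(28/27)^2$ and the latter by the larger number $98/81$. So $L_{12}(\theta_n)<L_{12}(\frac89)$ for all $m\ge27$. The three reversals follow because $L_{12}$ starts at 1 and is at least $\gamma$.

(b) The tables in (9) are the integer points of $n\Pi$, where $\Pi$ is the set of probability vectors with $y\ge z$ and $x\le y+t\le\frac12$. Under either law, (1) shows that the probability of $\Omega_{12}$ lies between that of (9) and twice that of (9).

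The polytope $\Pi$ has non-empty interior in the simplex. By Sanov's theorem [4, Chapter 11], the $n$-th root of the probability of $n\Pi$ therefore tends to $\exp(-\min_{\nu\in\Pi}\mathrm{KL}(\nu\|\pi))$. Here $\pi$ is the vector of cell probabilities and $\mathrm{KL}$ is the relative entropy.

Under $\mathbb P_-$ we have $\pi_y+\pi_t=\theta$. Grouping the cells according to the vote on $Q$ shows that $\mathrm{KL}(\nu\|\pi)\ge-\log(2\sqrt{\theta\delta})$ on $\Pi$. Equality holds at $(\theta,\theta,\delta,\delta)/2\in\Pi$.

Under $\mathbb P_+$, if $\theta^2\le\delta$, then $\pi\in\Pi$ and the minimum is zero. Otherwise put $r=\sqrt\delta/\theta<1$ and
$$\pi'=\frac{(r\theta^2,\ \theta\delta/r,\ \theta\delta,\ \delta^2/r)}{2\theta\sqrt\delta+\theta\delta}.$$
This vector lies in $\Pi$ and has $x=y+t$. For $\nu=(x,y,z,t)\in\Pi$,
$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\pi')+(x-y-t)\log r-\log(2\theta\sqrt\delta+\theta\delta).$$
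The first two terms are non-negative and vanish at $\pi'$. Taking the quotient of the limits under the two laws gives $\Lambda$.

The first branch of $\Lambda$ is increasing. On the second, with $d=\sqrt\delta$, we have $\Lambda^2=(1-d^2)(1+d/2)^2$. Its derivative in $d$ is $(1+d/2)(1-2d-2d^2)$. This changes from positive to negative at $d=(\sqrt3-1)/2$, that is, at $\theta=\sqrt3/2$. ∎

### 4.3 General admissible rules and the weight 2/3

**Theorem 4.5.** *(a) Let $\frac12<w\le\frac23$, and let $R'<R\le R_1$ be admissible. There is $C\in(\frac12,w]$ such that $R'$ is better for $\theta<C$ and $R$ is better for $\theta>C$.*

*(b) For every $w\in(\frac23,1)$ there is $\alpha>0$ such that, for all large odd $n$, some admissible rule $R$ with $R_2\le R<R_1$ has at least $\alpha n$ reversals against $R_1$ at weight $w$.*

*(c) At any weight, an admissible rule $R$ with $R_3\le R<R_1$ has at most $(n-1)/2$ reversals against $R_1$.*

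Part (b) will follow from an approximation lemma. It says that for $w>\frac23$, admissible rules can reproduce any polynomial of moderate degree and size, with exponentially small error.

**Lemma 4.6.** *Fix $\omega>2$. There are $\eta,\kappa>0$ and an interval $I=[\gamma_0,\gamma_0+h]\subset(1,2)$, with $h>0$, such that for all large odd $n$ there are an integer $k_0$ and a number $M_*>0$ with the following property. Let $E$ be a real polynomial of degree $N\le\eta n$ whose coefficients are at most $2^{-N}$ in absolute value. Then there is an admissible rule $R$, with $R_2\le R<R_1$, for which the pair $R_1,R$ satisfies*
$$\left|\frac{a(\gamma)-\omega b(\gamma)}{M_*\gamma^{k_0}}-E(\gamma)\right|\le e^{-\kappa n}\qquad\text{for all }\gamma\in I .$$

We cut the acceptance region of $R_1$ by a plane, placed so that the dominant coefficients of $a$ and $\omega b$ nearly cancel. The tables on the plane can then be accepted or rejected independently. They serve as digits with which to adjust the coefficients.

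*Proof of Lemma 4.6.*

**Step 1: the plane.** Since $\omega>2$, we can fix $\gamma_0\in(1,2)$ close to 1, and then an integer $j_0\ge1$, such that
$$\sum_{j\ge0}\big(\tfrac34\big)^j\big(2-\omega\gamma_0^{-2j-1}\big)<0,\qquad\omega\sum_{j\ge j_0}\gamma_0^{-2j-1}<1.\tag{11}$$
Fix an integer $c\ge2$ with $2\gamma_0^{(1-c)/2}<\frac34$, and put
$$\varphi=2x+y+cq=(c+2)x+y+cz .$$
On vectors with zero sum, the basis dual to the forms $u,q,\varphi$ is
$$\mathbf d_u=(-1,2,1,-2),\qquad\mathbf d_q=(1-c,\,c-2,\,c,\,1-c),\qquad\mathbf d_\varphi=(1,-1,-1,1).$$

For $\xi\in[\gamma_0^{-1/2},1]$, let $\nu(\xi)=(x,y,z,t)$ be the probability vector defined by
$$x+z=y+t=\tfrac12,\qquad x/z=\gamma_0\xi^2,\qquad y/t=\gamma_0\xi .$$
It satisfies $z\le\frac14<y$, and both $x$ and $y$ are below $\frac13$. Direct substitution gives
$$\nu^{\mathbf d_u}=\gamma_0,\qquad\nu^{\mathbf d_\varphi}=\xi,\qquad\rho(\xi):=\nu^{-\mathbf d_q}=\xi^{c-1}y/z.\tag{12}$$
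We have $\rho(\gamma_0^{-1/2})<\frac34$ and $\rho(1)=\gamma_0>1$. So there are $\xi_1<\xi_2<1$ with $\rho(\xi_1)=\frac34$, $\rho(\xi_2)=1$, and $\frac34<\rho<1$ in between.

Let $\chi_{ij}=\frac12$ if $i=0$ and $j\ge j_0$, and $\chi_{ij}=1$ otherwise. The function
$$S(\xi)=\sum_{i,j\ge0}\chi_{ij}\,\xi^i\rho(\xi)^j\big(2-\omega\gamma_0^{-2j-1}\big)$$
is continuous on $[\xi_1,\xi_2)$. By (11), the last factor exceeds 1 when $j\ge j_0$. Hence $S(\xi)\to+\infty$ as $\xi\nearrow\xi_2$. Also $S(\xi_1)<0$ by (11), since only positive terms have been halved.

Choose $\xi_0\in(\xi_1,\xi_2)$ with $S(\xi_0)=0$. Put $\nu^*=\nu(\xi_0)$, $\rho_0=\rho(\xi_0)\in(\frac34,1)$ and $\rho_1=(1+\rho_0)/2$. Note that $u^*:=u(\nu^*)=v(\nu^*)>0$.

**Step 2: the rules.** For large $n$, choose a table $T^0=n\nu^*+O(1)$ with $q=m+1$ and $K:=\varphi(T^0)\le n\varphi(\nu^*)$. Put $k_0=u(T^0)$. For any table write $j=q-m-1$, so that $u=v+2j+1$. Let
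$$H=\{T:\ y\ge z,\ j\ge0,\ \varphi\le K\}.$$
Call $T\in H$ *free* if $y>z$, $\varphi=K$ and $j\ge j_0$. Give each free table a sign $s(T)=\pm1$.

For $y\ge z$, let $R(T)=1$ if $j\ge0$ and $\varphi>K$, or if $T$ is free with sign $-1$. Otherwise let $R(T)=0$. Extend $R$ by transposition. Then $R\le R_1$, and the two rules differ at $T^0$.

The rule $R$ is admissible for every choice of signs. Indeed, let $\Phi(T)$ be the smaller of the values of $\varphi$ at $T$ and at its transpose. It equals $\varphi(T)$ when $y\ge z$, and it increases strictly under each move of Definition 2.1. An accepted table has $R_1=1$ and $\Phi\ge K$. After a move it has $R_1=1$ and $\Phi>K$, so it is still accepted.

Also $R_2\le R$. If $R_2(T)=1$ and $y\ge z$, then $j\ge0$ and $2x+z>n$. Since $\varphi(\nu^*)<1+c/2$, we obtain
$$\varphi(T)\ge(c+2)x+(c+1)z\ge\tfrac{c+2}2(2x+z)>\tfrac{c+2}2\,n>K .$$

Pairing each table with its transpose, we can write
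$$f(\gamma):=a(\gamma)-\omega b(\gamma)=\sum_{T\in H}\chi(T)M(T)\big(2\gamma^u-\omega\gamma^v-\omega\gamma^{-v}\big).\tag{13}$$
Here $\chi=(1+s)/2$ on free tables, $\chi=\frac12$ when $y=z$, and $\chi=1$ otherwise. For $k>0$, the coefficient of $\gamma^k$ is
$$f_k=\bar f_k+r_k+\sum_{T\text{ free},\ u=k}s(T)M(T),\qquad r_k=-\frac\omega2\sum_{T\text{ free},\ v=k}s(T)M(T),\tag{14}$$
where $\bar f_k$ is the value obtained by replacing every sign by 0. The term $r_k$ involves only signs of tables with $u>k$.

**Step 3: cancellation.** Put $T(k,j)=T^0+(k-k_0)\mathbf d_u+j\,\mathbf d_q$, and write $M(k,j)$ for its multinomial coefficient. Let $n\to\infty$ and $k/n\to u^*$ in any manner. Then $T(k,0)/n\to\nu^*$.

The tables of $H$ with $u=k$ have the form $T(k,0)+j\mathbf d_q-i\mathbf d_\varphi$, with $i,j\ge0$. Those with $v=k$ have the same form with $(2j+1)\mathbf d_u$ added. For fixed $i,j$, both vectors are eventually tables of $H$ with $y>z$. By Lemma 3.6 and (12), their multinomial coefficients divided by $M(k,0)$ tend to
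$$\xi_0^i\rho_0^j\qquad\text{and}\qquad\xi_0^i\rho_0^j\gamma_0^{-2j-1},$$
respectively. For large $n$, the inequality in Lemma 3.6 bounds all these quotients by $\big(\frac{1+\xi_0}2\big)^i\rho_1^j$. Dominated convergence and (11) now give, uniformly in the signs,
$$\frac{\bar f_k}{M(k,0)}\to S(\xi_0)=0,\qquad\limsup\frac{|r_k|}{M(k,0)}\le\tfrac12\rho_0^{j_0},\qquad\frac{M(k,j_0)}{M(k,0)}\to\rho_0^{j_0}.$$
If also $j/n\to0$, Lemma 3.6 gives
$$\frac{M(k,j+1)}{M(k,j)}\to\rho_0>\tfrac12,\qquad \frac{M(k+1,j)}{M(k,j)}\to\frac1{\gamma_0}>\tfrac12 .$$

These limits hold along all such sequences. So we can fix $\eta\in(0,u^*/2)$ with the following property. Put $J=\lfloor\eta n\rfloor$ and $W=\{k:|k-k_0|\le J\}$. For all large $n$ and all $k\in W$, the tables $T(k,j)$ with $j_0\le j\le J$ are free, and
$$|\bar f_k|+|r_k|\le M(k,j_0),\tag{15}$$
$$M(k,j+1)\ge\tfrac12M(k,j),\qquad M(k+1,j)\ge\tfrac12M(k,j)\qquad(0\le j\le J),\tag{16}$$
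$$M(k,j)\le\rho_1^{\,j}M(k,0)\qquad\text{whenever }j\ge0\text{ and }T(k,j)\text{ is a table}.\tag{17}$$

**Step 4: the signs.** Let $M_*=M(k_0,j_0)$, and let $\varepsilon_k$ be the coefficient of $\gamma^k$ in $M_*\gamma^{k_0}E(\gamma)$. It vanishes outside $W$. By (16), $|\varepsilon_k|\le M(k,j_0)$ for $k\in W$.

Give the sign $+1$ to all free tables with $u\notin W$ or $j>J$. Treat the values $k\in W$ in decreasing order. When $k$ is reached, $r_k$ is already determined. By (15), the residual $\bar f_k+r_k-\varepsilon_k$ is at most $2M(k,j_0)$ in absolute value.

For $j=j_0,\dots,J$ in turn, give $T(k,j)$ the sign opposite to that of the current residual (either sign if it is zero), and add the signed term to the residual. If the residual was at most $2M(k,j)$ in absolute value, it becomes at most $M(k,j)\le2M(k,j+1)$. So it ends at most $M(k,J)$. Adding the terms of (14) with $j>J$ and using (17),
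$$|f_k-\varepsilon_k|\le\frac{\rho_1^{\,J}}{1-\rho_1}\,M(k,0)\qquad(k\in W).\tag{18}$$

**Step 5: the remaining coefficients.** By Stirling's formula, uniformly in $T$,
$$M(T)\gamma_0^u=\exp\big(nF(T/n)+O(\log n)\big),\qquad F(\nu)=-\sum_i\nu_i\log\nu_i+u(\nu)\log\gamma_0 .$$
For $T\in H$, the point $T/n$ lies in the polytope of probability vectors with $q\ge\frac12$ and $\varphi\le\varphi(\nu^*)$. The function $F$ is strictly concave. By (12), its derivatives at $\nu^*$ along $\mathbf d_u$, $\mathbf d_q$ and $-\mathbf d_\varphi$ are $0$, $\log\rho_0<0$ and $\log\xi_0<0$. So $\nu^*$ is its unique maximiser on that polytope.

It follows that the quotient $M(T)\gamma_0^u/(M_*\gamma_0^{k_0})$ is at most $n^{O(1)}$ on $H$. It is exponentially small when $T/n$ lies outside a fixed neighbourhood of $\nu^*$.

Consider a monomial in (13) whose exponent is not in $W$. Its absolute value at $\gamma_0$ is at most $\omega M(T)\gamma_0^u$. If $u\notin W$ or $v\notin W$, then $T/n$ lies outside a fixed neighbourhood of $\nu^*$, because $u(\nu^*)=v(\nu^*)=u^*$. Otherwise the exponent is $-v$ and $u,v\in W$, so the bound improves by the exponentially small factor $\gamma_0^{-u-v}$.

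There are $O(n^3)$ monomials. Together with (18), this gives a constant $\kappa>0$, independent of $n$ and $E$, such that for large $n$
$$\sum_k|f_k-\varepsilon_k|\,\gamma_0^{k-k_0}\le M_*e^{-2\kappa n}.$$
Finally, choose $h>0$ with $\gamma_0+h<2$ and $(1+h/\gamma_0)^2\le e^\kappa$. All exponents satisfy $|k-k_0|\le2n$. So replacing $\gamma_0$ by any $\gamma\in I$ multiplies the sum by at most $e^{\kappa n}$. ∎

*Proof of Theorem 4.5.* (a) Put $\gamma=e^\lambda$. Since $\Omega$ is invariant under transposition,
$$a-\omega b=\sum_{T\in\Omega}M(T)\big(e^{\lambda u}-\omega\cosh\lambda v\big).$$
We have $1<\omega\le2$ and $u>|v|$. For $\lambda\ge0$, the derivative of each bracket is therefore at least $ue^{\lambda u}-|v|e^{\lambda|v|}>0$. The sum is negative at $\lambda=0$. It is non-negative at $\gamma=\omega$, because $L\ge\gamma$. The claim follows from (2).

(b) Take the constants of Lemma 4.6. Fix $\alpha\in(0,\eta)$ with $\alpha\log(24e/h)<\kappa$. Put $N=\lceil\alpha n\rceil$ and
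$$E(\gamma)=6^{-N}\prod_{l=1}^N\Big(\gamma-\gamma_0-\big(l-\tfrac12\big)\frac hN\Big).$$
The roots lie in $(1,2)$, so the coefficients of $E$ are at most $6^{-N}3^N=2^{-N}$ in absolute value. For large $n$, let $R$ be the rule given by the lemma.

At the points $\gamma_0+ih/N$, for $0\le i\le N$, the values of $E$ alternate in sign. Their absolute values are at least
$$\Big(\frac h{12N}\Big)^N i!\,(N-i)!\ \ge\ \Big(\frac h{24N}\Big)^NN!\ \ge\ \Big(\frac h{24e}\Big)^N,$$
which exceeds $e^{-\kappa n}$ for large $n$. So $a-\omega b$ alternates in sign at the same points. By (2), there are at least $N$ reversals.

(c) On $\Omega$ we have $|v|<u\le x\le m$. The Laurent polynomial $a-\omega b$ thus has no exponent above $m$, and its coefficients with exponent at most 0 are non-positive. Its coefficient sequence has at most $m$ changes of sign. By Descartes' rule of signs, it has at most $m$ positive roots. ∎

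## 5 Examples

Take $n=61$ and $w=0.999$, so that $\omega=999$. The bounds above give the following rankings.

| Competence | Critical odds $L_{12}$ | Reason | Better rule |
|---|---|---|---|
| $\theta$ close to $1/2$ | close to $1$ | Proposition 3.2 | path-by-path |
| $\theta=8/9$ | $>1100$ | Lemma 4.3 | issue-by-issue |
| $\theta=100/101$ | $<744$ | Lemma 4.4, with $\sigma=3$ | path-by-path |
| $\theta>0.999$ | $>999$ | Proposition 3.2 | issue-by-issue |

Thus checking that issue-by-issue is better at a conservative estimate of the competence does not show that it is better at the true competence. By Theorem 4.1, that inference is valid when the alternative is case-by-case.

The value $C(w)$ of [1, Theorem 5.4] can also miss nearly all the competences at which $R_1$ is better than $R_2$. Let $\omega=n^2$. For every fixed $\theta\in(\frac12,1)$ we have $\Lambda(\theta)>1$, so $R_1$ is better for all large $n$. Yet by (10), $R_2$ is better at $\theta_n$ for every odd $n\ge55$. Any valid choice of $C(w)$ is therefore greater than $1-9/m^2$.

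## 6 Discussion

The bound $L\ge\gamma$ shows that issue-by-issue is better than every stricter admissible rule when $\theta>w$. Theorem 4.5 describes what can happen below that value. A single threshold is guaranteed for all such rules and all committee sizes when $\frac12<w\le\frac23$, and for no larger weight. The constant comes from the factor 2 in $\cosh$: a table and its transpose contribute equally under $P\wedge Q$, while one of the two may carry nearly all their probability under $P\wedge\neg Q$.

Our counterexamples have two limitations. The weights in Theorem 4.2(a) are close to 1. The rules in Theorem 4.5(b) exist for every weight above $\frac23$, but they depend on $n$ and $w$, and we certify only exponentially small differences in WAOT between consecutive reversals. That theorem concerns the ranking, and does not assert a large loss from choosing the worse rule.

We have not determined the least $n$ for which $D_1$ fails to be monotone, beyond showing that it is at most 55. Nor have we found the infimum of the weights at which $R_1$ and $R_2$ themselves have several reversals for some $n$. It lies between $\frac23$ and $0.999$.

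## Appendix

**Proof of Proposition 3.2.** The difference of the weighted areas is $(1-w)\mathbb P_+(\Omega)-w\mathbb P_-(\Omega)$, and (1) gives (2). Clearly $a(1)=b(1)$. Since $u\ge v+1$ on $\Omega$, we have $a\ge\gamma b$; this is the termwise comparison used in [1, Lemma 5.5]. Finally, $\gamma a'/a=\mathbb E_+u$ and $\gamma b'/b=\mathbb E_-v$. ∎

**Proof of Lemma 3.3.** If the move takes $T$ to $T'$, then $\pi_jT_i\,\mathbb P(T)=\pi_iT'_j\,\mathbb P(T')$. Sum over the tables of $S$ with $T_i\ge1$, and use that the move is injective. ∎

**Proof of Lemma 3.4.** (a) Let $b_k=\mathbb P\{B=k\}$. Summing $(1-r)(k+1)b_{k+1}=r(n-k)b_k$ over $0\le k<m$ gives $nr-\mathbb EB=r(m+1)b_m$. By log-concavity, $b_{k-l}/b_k\le b_{m-l}/b_m$ for $0\le l\le k\le m$. Summing over $l$ gives $\mathbb P\{B\le k\}\le b_k/b_m$. Summing this over $0\le k\le m$ gives $1+\hat g\le1/b_m$. Hence
$$\big((2r-1)m+r+\hat g\big)(1+\hat g)\le r(m+1),$$
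which is the stated inequality.

(b) Let $b_y=\mathbb P\{Y=y\}$. Summing $(y+1)b_{y+1}=\gamma^2(l-y)b_y$ over $l-h\le y<h$ gives
$$\gamma^2\,\mathbb E(l-Y)-\mathbb EY=(l-h)(\gamma^2b_h-b_{l-h}).$$
This is non-negative because $b_h\ge b_{l-h}$. ∎

**Proof of Lemma 3.5.** For $k<l$, the Cauchy–Binet formula expresses $(A*B)(k)(A'*B)(l)-(A*B)(l)(A'*B)(k)$ as
$$\sum_{i<j}\big[A(i)A'(j)-A(j)A'(i)\big]\big[B(k-i)B(l-j)-B(k-j)B(l-i)\big].$$
The first bracket is non-negative by hypothesis, and the second by log-concavity. The difference of the conditional means on a set is a positive multiple of $\sum(j-i)\,[A(i)A'(j)-A(j)A'(i)]$, summed over the pairs $i<j$ in that set. This sum is non-negative. ∎

**Proof of Lemma 3.6.** For integers $k\ge1$ and $d\ge-k$, one has $k!/(k+d)!\le k^{-d}$. For fixed $d$, the quotient of the two sides tends to 1 as $k\to\infty$. Multiply over the four cells. ∎

## References

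[1] A. Alabert and M. Farré. The doctrinal paradox: ROC analysis in a probabilistic framework. arXiv:1811.04881, 2018. Our citations follow this version. Published as: The doctrinal paradox: comparison of decision rules in a probabilistic framework, *Social Choice and Welfare*, 2022.

[2] A. Alabert, M. Farré and R. Montes. Optimal decision rules for the discursive dilemma. *Group Decision and Negotiation*, 32(4):889–923, 2023.

[3] L. Bovens and W. Rabinowicz. Democratic answers to complex questions – an epistemic perspective. *Synthese*, 150(1):131–153, 2006.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[5] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[6] A. K. Kelmans. Crossing properties of graph reliability functions. DIMACS Technical Report 98-39, 1998.

[7] L. A. Kornhauser. Modeling collegial courts I: Path-dependence. *International Review of Law and Economics*, 12(2):169–185, 1992.

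[8] C. List. The probability of inconsistencies in complex collective decisions. *Social Choice and Welfare*, 24(1):3–32, 2005.
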